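# A Variance-Reduced Coordinate Method That Solves Zero-Sum Extensive-Form Games in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

First-order methods find an $\epsilon$-equilibrium of a two-player zero-sum extensive-form game in order-$1/\epsilon$ passes over the game tree, but the constant in the known bounds can be as large as the tree itself. We remove this factor. Consider any such game with perfect recall and payoffs in $[0,1]$, given as a tree with $N$ nodes and $n$ action sequences. We compute an $\epsilon$-Nash equilibrium with $\widetilde O(N+\sqrt{Nn}/\epsilon)$ real-arithmetic operations in expectation. This bound is at most $\widetilde O(N/\epsilon)$, does not depend on the depth of the game, and equals the bound that variance reduction attains for matrix games. We rewrite the strategy spaces as circuits of logarithmic depth, which reduces the game to linear inequalities that need only be solved to relative accuracy. We solve these by a coordinate method whose sampling probabilities and step sizes follow the iterates. The same circuits give a deterministic $\widetilde O(k^2N/\epsilon^2)$ algorithm for coarse correlated equilibria of general-sum perfect-recall games with $k$ players.

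## 1 Introduction

A coordinate method can outperform a full vector update method because it can spend unequal effort on different parts of a problem. Diakonikolas [9] quantified this advantage for monotone variational inequalities. Her method uses one distribution to sample corrections to a table of old operator values, and a second to refresh the table. Both are fixed in advance from the component Lipschitz constants, and the method gains when those constants are very uneven. In connection with matrix games, she asks whether the probabilities could instead depend on the iteration.

This freedom is especially valuable in extensive-form games, the standard model of sequential play under imperfect information. The importance of a decision depends on how often the opponent steers play toward it. These frequencies are very uneven, but they are unknown in advance and change during the computation. Standard first-order methods fix a regularizer that is safe against every opponent. They pay a factor $\ln|\mathcal V|$, where $\mathcal V$ is the set of reduced pure strategies. This factor is logarithmic for a matrix game. For a game tree it can be linear in the size of the input, which makes the runtime bound quadratic.

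We prove that the factor can be avoided in every zero-sum game with perfect recall. Our method also uses old values, sampled corrections and random refreshes, but both of its distributions move with the iterates.

### 1.1 Problem Setup

The input is a two-player game tree with $N$ nodes, together with its information sets and chance probabilities. Both players have perfect recall. We normalize the zero-sum payoffs so that, at every leaf, the two utilities lie in $[0,1]$ and sum to one.

We use the sequence form [26]. A *sequence* of a player is either the empty sequence $\varnothing$ or a pair $Ia$, where $I$ is one of her information sets and $a$ is an action at $I$. Let $\operatorname{par}(I)$ be her last sequence before $I$. Her strategies form the *treeplex*
$$
\Big\{x\ge0:\ x_\varnothing=1,\ \ \sum_a x_{Ia}=x_{\operatorname{par}(I)}\ \text{ for every } I\Big\}.
$$
Let $\mathcal X=\mathcal X_1\times\mathcal X_2\subset\mathbb R^n$ be the product of the two treeplexes. Then $n\le N+1$.

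The expected utilities are $x_1^\top U_1x_2$ and $x_2^\top U_2x_1$. The matrices $U_1,U_2$ have entries in $[0,1]$, and each leaf contributes to one entry of each. Put
$$
G=\begin{pmatrix}0&U_1\\U_2&0\end{pmatrix},\qquad \operatorname{Gap}(x)=\max_{y\in\mathcal X}y^\top Gx-1 .
$$
Since $x^\top Gx=1$ on $\mathcal X$, the gap is the sum of the two players' gains from best responding. It is also the Minty gap of the operator $F(x)=-Gx$, which is monotone on $\mathcal X$. An *$\epsilon$-Nash equilibrium* is a point $x\in\mathcal X$ with $\operatorname{Gap}(x)\le\epsilon$.

Throughout, time is measured in unit-cost real operations, including $\exp$, $\ln$ and drawing a uniform random number. The notation $\widetilde O$ hides factors polylogarithmic in the input size and $1/\epsilon$. We write $|A|$ for the entrywise absolute value of $A$ and $\mathbf 1$ for the all-ones vector. Vector inequalities are entrywise.

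### 1.2 Main Results

**Theorem 1 (Main Theorem).** *There is a randomized algorithm that, given a game as in Section 1.1 and $\epsilon\in(0,1]$, returns an $\epsilon$-Nash equilibrium in expected time*
$$
O\Big(N\log^2\frac n\epsilon+\frac{\sqrt{Nn}}{\epsilon}\log^4\frac n\epsilon\Big).
$$

The output is always correct; only the runtime is random. Nothing is assumed about the depth, the branching or the chance probabilities. The theorem follows from a more general result with multiplicative error, Theorem 3.

Our second result drops the zero-sum assumption and the randomization, at the cost of a worse dependence on $\epsilon$. An *$\epsilon$-coarse correlated equilibrium* is a distribution over strategy profiles from which no player gains more than $\epsilon$ by committing in advance to a fixed strategy.

**Theorem 2.** *Given a $k$-player perfect-recall game tree with $N$ nodes and utilities in $[0,1]$, and $\epsilon\in(0,1]$, a deterministic algorithm computes an $\epsilon$-coarse correlated equilibrium in time $\widetilde O(k^2N/\epsilon^2)$. The equilibrium is stored implicitly, and a profile can be sampled from it in time $\widetilde O(N+k)$.*

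### 1.3 Related Work

The table lists the closest bounds that we know of. Here $H$ bounds the number of moves a player makes in one play of the game.

| Method | Games | Cost |
|---|---|---|
| Mirror-prox with dilated entropy [12, 21] | extensive-form | $O(N\ln\lvert\mathcal V\rvert/\epsilon)$ time |
| Sampled self-play [14] | extensive-form | $\widetilde O(Hn/\epsilon^2)$ plays |
| Variance reduction [5] | matrix | $\widetilde O(N+\sqrt{Nn}/\epsilon)$ time |
| **Theorem 1** | extensive-form | $\widetilde O(N+\sqrt{Nn}/\epsilon)$ time |

Counterfactual regret minimization (CFR) [29] has a $1/\epsilon^2$ guarantee with a polynomial game-dependent constant. Dilated regularizers [16, 19] give the rate $1/\epsilon$, and the constant was reduced to $\ln|\mathcal V|$ in [12, 13]. Fan, Kroer and Farina [12] show that no regularizer has a better ratio of diameter to strong convexity, up to logarithms; see also [25]. Their lower bound comes from regret against an adversary over a given number of rounds, so it does not restrict the total work of an offline method. The cyclic block coordinate method of [7] also uses a fixed dilated regularizer, and its bound retains a game-dependent constant.

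Sampling methods [3, 14] achieve linear dependence on $n$, at the price of $1/\epsilon^2$ and factors of the depth. They need not read the whole tree, which our method must do. Since $\sqrt{Nn}/\epsilon\le N+n/\epsilon^2$, our runtime never exceeds the input size plus their bound on the number of plays, up to logarithms. Interior point methods for the sequence-form linear program have logarithmic dependence on $1/\epsilon$ and remain preferable at very high accuracy. For matrix games, [6] gives refinements under numerical sparsity, and [17] reduces the number of matrix–vector products.

Several of our ingredients have earlier sources.

- Balancing a formula is due to Brent [4], and describing a dynamic program by flows is due to Martin, Rardin and Campbell [20].
- The exponential potential for skew-symmetric matrices is that of Grigoriadis and Khachiyan [15].
- Iterate-dependent sampling of entries appears in [6], random refreshes in [1, 9], Poisson update times in [11], and auxiliary iterates that absorb sampling noise in [22].
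- Our step sizes are related to Sherman's regularizer [24] and to width-independent methods for packing and covering [2, 10, 18]. The error they control is the componentwise error of Oettli and Prager [23].

The observation that connects these tools to game trees is that, after balancing, a *relative* error in every local constraint costs only a logarithmic factor in the equilibrium gap.

## 2 A Coordinate Method for Game Trees: Algorithm Description

The algorithm balances the strategy spaces, writes down a homogeneous system of inequalities, and solves that system by a coordinate method.

### 2.1 Shallow Circuits for Strategy Spaces

A *circuit* is a directed acyclic graph with a root from which every node is reachable. Its sinks are the *inputs*, one for each coordinate of a vector $u$. Every other node is a gate, labeled $+$ or $\max$, with two outgoing edges to its children. Let $h_g(u)$ be the value of node $g$ and $h(u)$ the value of the root. The *depth* $D$ is the length of a longest path. The circuit *represents* a polytope $\mathcal X$ if $h(u)=\max_{x\in\mathcal X}\langle u,x\rangle$ for all $u$.

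**Lemma 1.** *A product of treeplexes with $n$ sequences in total is represented by a circuit with $O(n)$ nodes and depth $O(\log n)$, in which every input has $O(\log n)$ ancestors. The circuit can be built in time $O(n\log n)$.*

*Proof.* The best response below a sequence $\sigma$ satisfies
$$
h_\sigma(u)=u_\sigma+\sum_{I:\operatorname{par}(I)=\sigma}\max_a h_{Ia}(u).
$$
This gives a binary formula for $h$ in which each $u_\sigma$ occurs once. We balance it following [4].

A *context* is a subtree from which one smaller subtree, the hole, has been removed. As a function of the value $t$ at the hole, a context computes $\max\{p,q+t\}$. Indeed, the identity, $c+t$ and $\max\{c,t\}$ correspond to the pairs $(p,q)=(-\infty,0)$, $(-\infty,c)$ and $(c,0)$, and composition is given by
$$
(p,q)\circ(p',q')=(\max\{p,q+p'\},\ q+q').
$$
The constants $p=-\infty$ and $q=0$ are simplified away and never enter a gate.

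We recursively compute the value of a subtree, or the pair of a context, that has $s$ leaves.

- For a subtree with $s\ge2$, take the deepest gate with more than $s/2$ leaves below it. Removing it leaves a possibly empty context and two subtrees, each with at most $s/2$ leaves.
- For a nonempty context, weight each gate on the path to the hole by the number of leaves in its side subtree, and take a weighted median. Removing it leaves two possibly empty contexts with at most $s/2$ leaves each, and one subtree.

In both cases $O(1)$ new gates combine the three results. The size halves every two levels, so the recursion has depth $O(\log n)$. Each such call removes one gate of the formula, so there are $O(n)$ calls, and each takes time linear in its size. An input feeds only gates created by the $O(\log n)$ calls that contain it. Finally, discard the gates that are unreachable from the root. ∎

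A *flow* assigns nonnegative numbers to the nodes and edges of a circuit by the following rules. The root has flow one, and every other node has the total flow of its incoming edges. A $+$ gate copies its flow to both outgoing edges. A $\max$ gate splits its flow between them. A flow is therefore specified by a *policy*, that is, by splitting probabilities at the $\max$ gates.

Let $x$ be the vector of flows at the inputs. Then $\langle u,x\rangle$ is the value of the root when each $\max$ is replaced by the policy's average. This value is at most $h(u)$, with equality for a greedy policy. The input flows thus form a compact convex set with support function $h$, and this set is exactly $\mathcal X$.

There are at most $2^D$ paths from the root to any node, so all flows are at most $2^D$. Under the uniform policy all flows are at least $2^{-D}$.

### 2.2 A Homogeneous System of Inequalities

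Let $\mathcal X$ and $\mathcal Y$ be represented by circuits, let $A\ge0$, and suppose that
$$
\min_{x\in\mathcal X}\max_{y\in\mathcal Y}y^\top Ax\le1. \tag{1}
$$
We introduce nonnegative variables: a scale $\tau$, variables $f_g,f_e$ for the nodes and edges of the first circuit, and variables $V_g$ for the nodes of the second. Below, $e,e'$ are the edges leaving a gate $g$, and $g',g''$ are its children. We require
$$
\begin{aligned}
&\tau<f_{\rm root},\qquad \textstyle\sum_{\tilde e\text{ into }g}f_{\tilde e}<f_g &&(g\ne\text{root}),\\
&f_g<f_e,\quad f_g<f_{e'} &&(+\text{ gates of }\mathcal X),\\
&f_g<f_e+f_{e'} &&(\max\text{ gates of }\mathcal X),\\
&\textstyle\sum_\sigma A_{i\sigma}f_\sigma<V_i &&(\text{inputs } i\text{ of }\mathcal Y),\\
&V_{g'}+V_{g''}<V_g &&(+\text{ gates of }\mathcal Y),\\
&V_{g'}<V_g,\quad V_{g''}<V_g &&(\max\text{ gates of }\mathcal Y),\\
&V_{\rm root}<(1+\epsilon)\tau .
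\end{aligned}\tag{2}
$$
Thus $f$ dominates a scaled strategy, and $V$ dominates the value of a best response to it. We abbreviate (2) as $Pz<Qz$, with $P,Q\ge0$. Given a solution, the algorithm outputs the strategy that splits each $\max$ gate in the ratio $f_e:f_{e'}$.

### 2.3 The Coordinate Method

Section 3.3 reduces (2) to the following task. Given a skew-symmetric matrix $B\in[-1,1]^{d\times d}$, $\eta\in(0,1]$ and $T\ge1$, find $Z$ with
$$
Z\ge0,\qquad\|Z\|_\infty=T,\qquad BZ\le\eta\,(\mathbf 1+|B|Z). \tag{3}
$$
Set $M=\operatorname{nnz}(B)+d$ and
$$
L=\ln\big(16d(1+dT)\big),\quad \alpha=\frac{3L}{\eta},\quad K=14\alpha\sqrt{\frac Md},\quad R=1+14\alpha\sqrt{\frac dM}.
$$
We state the method in continuous time. Appendix A simulates it exactly with sparse updates.

> **Algorithm 1.**
>
> **Initialize** $Z=0$ and $W=a=b=v=\hat v=\mathbf 1$.
>
> **Reset$(i)$** first sets $W_i\leftarrow1+(|B|Z)_i$. It then sets each of $a_i,b_i,v_i,\hat v_i$ to $\exp\big(\alpha(BZ)_i/(3W_i)\big)$.
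>
> **Between events**, only $Z$ and $v$ move:
> $$\dot Z=v,\qquad \frac{d}{dt}\ln v_i=\frac{\alpha(Bb)_i}{W_i}.$$
>
> **Random events.**
> - *Sample* $(i,j)$, at rate $K|B_{ij}|\hat v_j/W_i$: multiply $v_i$ by $e^{\xi_{ij}}$, where
> $$\xi_{ij}=\frac\alpha K\operatorname{sign}(B_{ij})\frac{v_j-b_j}{\hat v_j}.$$
> - *Refresh* $i$, at rate $R(|B|\hat v)_i/W_i$: call Reset$(i)$.
>
> **Triggered events**, performed immediately and in this order.
> - *Drop* $i$, when $v_i\le b_i/4$: call Reset$(i)$, then set $b_i\leftarrow0$.
> - *Round* $i$, when $v_i\notin(\hat v_i/2,\,2\hat v_i)$: set $\hat v_i\leftarrow v_i$.
>
> **Return** $Z$ when $\|Z\|_\infty=T$.

The vector $v$ is the current iterate, $a$ holds its values at the last resets, and $b$ is the reference point for variance reduction. Samples correct $Bb$ to $Bv$ in expectation. The step size of row $i$ is proportional to $1/W_i$, so it adapts to the total size of the terms that the row has seen. A drop discards a reference value that has become much larger than the iterate.

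An event at coordinate $i$ does not instantaneously change $v_j$, $b_j$ or $\hat v_j$ for $j\ne i$. Triggered events therefore do not cascade, and between events we have
$$
b_i\in\{0,a_i\},\qquad b_i\le4v_i,\qquad \hat v_i/2\le v_i\le2\hat v_i. \tag{4}
$$
In particular, $|v_j-b_j|\le6\hat v_j$ and $|\xi_{ij}|\le6\alpha/K\le1$. Each $W_i$ is nondecreasing, and
$$
1\le W_i\le1+(|B|Z)_i\le1+dT .
$$

## 3 Convergence Analysis

We first count the events, then prove accuracy with a potential function, and finally return to games.

We use two standard identities for piecewise deterministic processes [8]. The expected number of random events of a given kind is the expected integral of their rate. The expected change of a smooth function of the state is the expected integral of its *drift*, plus the expected sum of its changes at triggered events. Here the drift is the derivative between events plus the sum, over random events, of rate times change.

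We apply both identities to the process stopped at its $k$-th event, or at termination if that comes first. Up to then, the positive state variables are bounded above and away from zero by deterministic constants. By (4), each wait between events is at most $2T/\hat v_1$. All the expectations involved are therefore finite.

### 3.1 Sampling Rates and Resulting Complexity

**Lemma 2.** *Algorithm 1 terminates almost surely. For each $i$, the expected number of samples in row $i$ and roundings of $i$ is $O(KL)$. The expected number of calls to Reset$(i)$ is $O(RL)$.*

*Proof.* Let $S_i=1+(|B|Z)_i$, and for the stopped process define
$$
I_i=\int\frac{(|B|v)_i}{W_i}\,dt=\int\frac{dS_i}{W_i}.
$$
The times at which $S_i\le2W_i$ contribute at most $2\int dS_i/S_i\le2L$.

Let $I_i'$ be the contribution of the remaining times. A refresh of $i$ at such a time at least doubles $W_i$, which can happen at most $L/\ln2$ times. By (4), the refresh rate is at least $R\dot S_i/(2W_i)$. Hence $(R/2)\,\mathbb E I_i'\le L/\ln 2$. Since $R\ge1$, we obtain $\mathbb EI_i\le5L$.

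By (4) again, the expected numbers of samples in row $i$ and refreshes of $i$ are at most $10KL$ and $10RL$. A drop sets $b_i=0$, and only a refresh undoes this. The number of drops is thus at most one more than the number of refreshes.

Before a rounding, $\ln v_i$ must have moved by at least $\ln2$ since $\hat v_i$ was last set. Resets also set $\hat v_i$, so this movement comes from samples and continuous motion. Each sample contributes at most one. The continuous motion contributes at most $4\alpha I_i$ in total, because $0\le b\le4v$. This gives $O(KL)$ roundings in expectation.

None of these bounds depends on $k$, so the total number of events is almost surely finite. Each wait is finite, and so the algorithm terminates. ∎

### 3.2 Potential Construction and Accuracy

The iterate $v_i$ is driven by a noisy estimate of $(BZ)_i$. For the analysis, we store the noise in a variable $\gamma_i>0$ defined by
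$$
a_iv_i\gamma_i=\exp\big(\alpha(BZ)_i/W_i\big). \tag{5}
$$
Between events, $\frac d{dt}\ln\gamma_i=\alpha(B(v-b))_i/W_i$. A sample $(i,j)$ multiplies $\gamma_i$ by $e^{-\xi_{ij}}$. If $W_i$ is held fixed, a reset replaces each of $a_i,v_i,\gamma_i$ by their geometric mean. Define
$$
\psi_i=a_i+v_i+\gamma_i+\tfrac14(a_i-b_i),\qquad \Psi=\sum_iW_i\psi_i,\qquad \Delta_i=\psi_i-3(a_iv_i\gamma_i)^{1/3}.
$$
The quantity $\Delta_i\ge0$ is the decrease in $\psi_i$ caused by a refresh at fixed $W_i$. The next lemma shows that these decreases control the sampling variance.

**Lemma 3.** *Let $s_j=(v_j-b_j)^2/\hat v_j$. Under (4),*
$$
\sum_{i,j}|B_{ij}|(v_i+\gamma_i)s_j\le180\sum_{i,j}|B_{ij}|\,\hat v_j\Delta_i .
$$

*Proof.* For positive $x,y,z$, the AM–GM inequality gives $2\sqrt{xy}+z\ge3(xyz)^{1/3}$. Equivalently,
$$
x+y+z-3(xyz)^{1/3}\ge(\sqrt x-\sqrt y)^2 .
$$
It follows that
$$
\Delta_i\ge(\sqrt{v_i}-\sqrt{a_i})^2+\tfrac14(a_i-b_i),\qquad \Delta_i\ge(\sqrt{\gamma_i}-\sqrt{v_i})^2 .
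$$
The second bound implies $\gamma_i\le2v_i+2\Delta_i$, so $v_i+\gamma_i\le6\hat v_i+2\Delta_i$.

By (4), $s_j\le36\hat v_j$. We also have $s_j\le18\Delta_j$. If $b_j=a_j$, this holds because $(\sqrt{v_j}+\sqrt{a_j})^2\le9v_j\le18\hat v_j$. If $b_j=0$, then
$$
s_j\le2v_j\le4a_j+4(\sqrt{v_j}-\sqrt{a_j})^2\le16\Delta_j .
$$
Combining these bounds,
$$
(v_i+\gamma_i)s_j\le108\,\hat v_i\Delta_j+72\,\hat v_j\Delta_i .
$$
Multiply by $|B_{ij}|$, sum over $i,j$, and use the symmetry of $|B|$. ∎

**Lemma 4.** *At termination, $\mathbb E\Psi\le4d(1+dT)$.*

*Proof.* We show that $\Phi=\Psi-4\sum_iW_i$ has nonpositive drift and does not increase at triggered events.

*Changing $W_i$.* View a refresh or drop as first being performed with the old $W_i$, after which $W_i$ is raised and the values are recomputed. During the second stage, the $i$-th term of $\Psi$ has the form $\kappa W_ie^{c/W_i}$, where $c$ is fixed and $\kappa\in\{3,13/4\}$. Its derivative in $W_i$ is
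$$
\kappa e^{c/W_i}(1-c/W_i)\le\kappa<4 .
$$
The second stage therefore does not increase $\Phi$, and we may treat $W_i$ as fixed below.

*Triggered events.* A rounding does not change $\Phi$. Just before a drop we have $b_i=a_i\ge4v_i$, so $(a_i+v_i)/2\ge\frac54\sqrt{a_iv_i}$. Apply AM–GM to $\gamma_i$ and two copies of $(a_i+v_i)/2$. This gives
$$
\psi_i\ge3(5/4)^{2/3}(a_iv_i\gamma_i)^{1/3}\ge\tfrac{13}4(a_iv_i\gamma_i)^{1/3}.
$$
The right-hand side is the value of $\psi_i$ after the drop.

*Drift.* The motion between events contributes
$$
\alpha\langle v,Bb\rangle+\alpha\langle\gamma,B(v-b)\rangle .
$$
Since $e^\xi-1\le\xi+\xi^2$ for $|\xi|\le1$, the samples contribute
$$
\begin{aligned}
&\sum_{i,j}K|B_{ij}|\hat v_j\big[v_i(e^{\xi_{ij}}-1)+\gamma_i(e^{-\xi_{ij}}-1)\big]\\
&\qquad\le\alpha\langle v-\gamma,B(v-b)\rangle+\frac{\alpha^2}K\sum_{i,j}|B_{ij}|(v_i+\gamma_i)s_j .
\end{aligned}
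$$
The refreshes contribute at most $-R\sum_{i,j}|B_{ij}|\hat v_j\Delta_i$.

The three inner products sum to $\alpha\langle v,Bv\rangle$, which is zero by skew-symmetry. By Lemma 3, the drift is at most
$$
\Big(\frac{180\alpha^2}K-R\Big)\sum_{i,j}|B_{ij}|\hat v_j\Delta_i .
$$
This is nonpositive because $KR\ge196\alpha^2$.

Initially $\Phi=-d$. Hence $\mathbb E\Psi\le4\,\mathbb E\sum_iW_i\le4d(1+dT)$ for the stopped process. Let $k\to\infty$ and apply Lemma 2 and Fatou's lemma. ∎

**Proposition 1.** *A vector satisfying (3) can be found in expected time $O(ML^2+\sqrt{Md}\,L^3/\eta)$.*

*Proof.* By Lemma 4 and Markov's inequality, $\Psi\le e^L$ at termination with probability at least $3/4$. In that case (5) gives, for every $i$,
$$
\exp\Big(\frac{\alpha(BZ)_i}{3W_i}\Big)=(a_iv_i\gamma_i)^{1/3}\le\Psi\le e^L .
$$
Thus $(BZ)_i\le\eta W_i\le\eta(1+(|B|Z)_i)$.

By Appendix A, a sample or rounding takes time $O(L)$, and Reset$(i)$ takes time $O((1+\operatorname{nnz}(B_{i:}))L)$. By Lemma 2, one run has expected cost $O((dK+MR)L^2)$, which is the stated bound. We check (3) in time $O(M)$ and repeat with independent randomness until it holds. ∎

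### 3.3 From Relative Accuracy to Equilibria

Proposition 1 solves strict homogeneous inequalities exactly, provided that some solution has a relative margin. The size of that solution enters only through a logarithm.

**Lemma 5.** *Let $C$ have entries in $[-1,1]$, and let $0<\eta\le1/8$ and $\Gamma\ge1$ be given. Suppose that some $z^*\ge0$ satisfies*
$$
\|z^*\|_1\le\Gamma,\qquad Cz^*+\eta|C|z^*\le-\mathbf 1. \tag{6}
$$
*Then one application of Proposition 1, with accuracy $\eta/4$ and $T=16\Gamma$, yields $z\ge0$ with $Cz<0$. If $C$ has $r$ rows and columns in total, this application has $d=r+2$ and $M=O(\operatorname{nnz}(C)+r)$.*

*Proof.* Define
$$
\bar C=\begin{pmatrix}C&\mathbf 1\\ \mathbf 1^\top/(8\Gamma)&-1\end{pmatrix},\qquad E=\frac12\Big(\bar C+\frac\eta2|\bar C|\Big),\qquad B=\begin{pmatrix}0&-E^\top\\E&0\end{pmatrix}.
$$
The vector $w^*=(z^*,1/4)$ satisfies
$$
(\bar C+\eta|\bar C|)w^*\le-\tfrac1{16}\mathbf 1 .
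$$
Indeed, the upper rows are at most $-1+(1+\eta)/4$, and the last is at most $(1+\eta)/8-(1-\eta)/4$.

Let $Z=(w,y)$ satisfy (3) with accuracy $\eta/4$. Since $|E|\le|\bar C|$, its two blocks of inequalities imply
$$
\bar Cw\le\frac\eta2\mathbf 1,\qquad-(\bar C+\eta|\bar C|)^\top y\le\frac\eta2\mathbf 1 .
$$
Taking the inner product of the second with $w^*$ gives $\|y\|_1\le8\eta\|w^*\|_1\le\Gamma+1/4<T$. Therefore $\|w\|_\infty=T$.

Write $w=(z,t)$. The last row of the first inequality says that $t\ge\|z\|_1/(8\Gamma)-\eta/2$. Whether $t=T$ or $\|z\|_\infty=T$, we get $t>1$. The other rows now give $Cz\le(\eta/2-t)\mathbf 1<0$. ∎

It remains to show that (2) has such a margin. This is where small depth is needed.

**Theorem 3.** *Let $\mathcal X,\mathcal Y$ be represented by circuits with $n$ nodes in total and depth at most $D$. Let $A\ge0$ and $\epsilon\in(0,1]$, and let $\nu>0$ be a given upper bound on $\min_{x\in\mathcal X}\max_{y\in\mathcal Y}y^\top Ax$. Put*
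$$
N=\operatorname{nnz}(A)+n,\qquad\rho=\max\{1,\max_{i,j}A_{ij}/\nu\},\qquad\Lambda=D+\ln(2n\rho/\epsilon).
$$
*A point $x\in\mathcal X$ with $\max_{y\in\mathcal Y}y^\top Ax\le(1+\epsilon)\nu$ can be found in expected time $O(N\Lambda^2+\sqrt{Nn}\,\Lambda^4/\epsilon)$.*

*Proof.* Divide $A$ by $\nu$, so that (1) holds. In this proof, $h_g$ and $h$ refer to the circuit of $\mathcal Y$. These functions are monotone, subadditive and positively homogeneous, and $h(\mathbf 1)\le2^D$. Write $f_{\rm in}$ for the restriction of $f$ to the inputs.

*A solution of (2) gives the required strategy.* In any nonnegative solution, $\tau>0$ and $f_e+f_{e'}>0$ at every $\max$ gate. Let $\phi$ be the flow of the policy that splits in the ratio $f_e:f_{e'}$, and let $x=\phi_{\rm in}\in\mathcal X$. Induction from the root gives $\tau\phi\le f$ on all nodes and edges. Induction from the inputs gives $V_g\ge h_g(Af_{\rm in})$. Since $A\ge0$,
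$$
\tau h(Ax)\le h(Af_{\rm in})\le V_{\rm root}<(1+\epsilon)\tau .
$$

*A positive solution of the weak inequalities.* Let $\phi^*$ be a flow of an optimal strategy and $\phi^{\rm u}$ the flow of the uniform policy. Put $\delta=\epsilon/(8\rho n4^D)$, and define $z^0$ by
$$
\tau=1,\qquad f=\phi^*+\delta\phi^{\rm u},\qquad V_g=h_g(Af_{\rm in}+\delta\mathbf 1).
$$
By subadditivity,
$$
V_{\rm root}\le1+\delta(\rho n2^D+1)2^D\le1+\epsilon/4 .
$$
All inequalities of (2) therefore hold weakly. Since $\delta\le V_g\le V_{\rm root}$, all entries of $z^0$ lie in $[\delta2^{-D},2^{D+1}]$.

*Creating a margin.* Assign levels to the variables as follows.

- The variable $\tau$ has level $0$.
- If a longest path from the root to $g$ has length $j$, then $f_g$ has level $2j+1$, and the edges leaving $g$ have level $2j+2$.
- If a longest path from $g$ to an input has length $j$, then $V_g$ has level $2D+2+j$.

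Levels are at most $3D+2$. In each inequality of (2) except the last, every variable on the right has a higher level than every variable on the left.

Let $\eta=\epsilon/(48(D+1))$. Obtain $z^1$ from $z^0$ by multiplying each variable of level $\ell$ by $e^{4\eta\ell}$. We claim that
$$
e^{4\eta}Pz^1\le Qz^1 .
$$
For all rows but the last, this follows from the ordering of the levels. In the last row the left side is at most $e^{\epsilon/4}(1+\epsilon/4)\le e^{\epsilon/2}\le1+\epsilon$, which is the right side.

Since $(1+\eta)e^{-4\eta}\le e^{-3\eta}\le1-2\eta$, it follows that
$$
(1+\eta)Pz^1-(1-\eta)Qz^1\le-\eta Qz^1\le-\eta\delta2^{-D}\mathbf 1 .
$$
Set $C=(P-Q)/(2\rho)$, which has entries in $[-1,1]$. Then (6) holds for $z^*=2^{D+1}\rho z^1/(\eta\delta)$. The vector $z^1$ has at most $4n$ entries, each at most $2^{D+2}$. We may therefore take $\Gamma=32n\rho4^D/(\eta\delta)$, which the algorithm can compute.

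*Runtime.* The matrix $C$ has $O(n)$ rows and columns and $O(N)$ nonzeros. Apply Lemma 5 and Proposition 1, with $L=O(\Lambda)$ and $1/\eta=O(\Lambda/\epsilon)$. ∎

*Proof of Theorem 1.* Build the circuit of Lemma 1 for $\mathcal X=\mathcal X_1\times\mathcal X_2$, and take $\mathcal Y=\mathcal X$ and $A=G$. An exact equilibrium has gap zero, so we may use $\nu=1$. Then $\rho=1$, $D=O(\log n)$ and $\operatorname{nnz}(G)=O(N)$. Theorem 3 returns $x$ with $\operatorname{Gap}(x)\le\epsilon$ in the stated time. ∎

## 4 Examples and Extensions

### 4.1 Games with Private Types

Suppose that each player privately receives one of $t$ types, and that the players then move through a public tree with $s$ nodes. A betting round in poker has this form. Here $N=\Theta(t^2s)$ and $n=O(ts)$.

If the first player has at least two actions for every type, then $\ln|\mathcal V|\ge t\ln2$. The dilated entropy bound is then of order at least $t^3s/\epsilon$. Theorem 1 gives
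$$
\widetilde O\big(t^2s+t^{3/2}s/\epsilon\big),
$$
whatever the depth of the public tree.

### 4.2 Games with Rare Losses

Suppose that losses lie in $[0,1]$ and a defender is known to be able to guarantee expected loss at most $\nu\ll1$. To certify a loss of $(1+\epsilon)\nu$ from an additive guarantee, one needs accuracy $\epsilon\nu$. This multiplies a $1/\epsilon$ bound by $1/\nu$. Lemma 1 and Theorem 3 give the same guarantee with only polylogarithmic dependence on $1/\nu$.

### 4.3 General-Sum Games

Skew-symmetry is unavailable in general-sum games, but relative errors still accumulate slowly along a shallow circuit. We run a local regret minimizer at every $\max$ gate, as in CFR [29], and let each gate keep its own clock. Postponing local updates until enough weight has accumulated is also the idea of Lazy-CFR [27].

*Proof of Theorem 2.* Give each player the circuit of Lemma 1, and let $1\le D=O(\log N)$ bound the depths. Set
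$$
\delta=\epsilon2^{-D-1},\qquad J=\lceil(8D/\epsilon)^2\rceil .
$$
We construct piecewise constant policies on the time interval $[0,1]$, starting from the uniform ones. The output distribution draws a uniform time and lets the players independently follow their strategies at that time.

*Local rule.* Fix a player. Let $u(t)\ge0$ be her sequence-form utility vector against the other players' strategies at time $t$, so that $h(u(t))\le1$. Let $V_g(t)\in[0,1]$ be the value of node $g$ on input $u(t)$ when each $\max$ is replaced by the current policy's average. Put $S_g(t)=\int_0^tV_g$.

A $\max$ gate with children $g',g''$ uses the clock $c=\delta+S_{g'}+S_{g''}$. Its phase $\ell$ lasts while $c\in[2^\ell\delta,2^{\ell+1}\delta)$. The phase is divided into $J$ rounds, in each of which $c$ grows by $2^\ell\delta/J$. At the end of a round, the gate updates its probability $p$ of choosing $g'$:
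$$
p\leftarrow\operatorname{proj}_{[0,1]}\big(p+\zeta/\sqrt J\big),\qquad \zeta=\frac{J}{2^\ell\delta}\big(\Delta S_{g'}-\Delta S_{g''}\big)\in[-1,1].
$$
Here $\Delta S$ denotes the increment during the round. Since $c\le2+\delta$, every gate makes $O(J\log(1/\delta))=\widetilde O(\epsilon^{-2})$ updates. In particular, the process reaches time one.

*Accuracy.* Projected online gradient ascent on $[0,1]$, with step $J^{-1/2}$ and gradients in $[-1,1]$, has regret at most $\sqrt J$ on any sequence of at most $J$ rounds [28]. Phase $\ell$ therefore contributes regret at most $2^\ell\delta/\sqrt J$, including a possible partial last round. The sum over phases is at most $2c(1)/\sqrt J$. With $\theta=4/\sqrt J\le\epsilon/(2D)$, we obtain
$$
S_g(1)\ge(1-\theta)\max\{S_{g'}(1),S_{g''}(1)\}-\delta .
$$
At a $+$ gate, $S_g=S_{g'}+S_{g''}$. Let $\bar u=\int_0^1u$. By induction, every node of height at most $j$ satisfies
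$$
S_g(1)\ge(1-\theta)^jh_g(\bar u)-(2^j-1)\delta .
$$
Since $h(\bar u)\le1$, this gives $S_{\rm root}(1)\ge h(\bar u)-\epsilon$. The left side is the player's expected utility, and $h(\bar u)$ is the utility of her best fixed deviation.

*Runtime.* A strategy coordinate depends only on the policies at its $O(\log N)$ ancestors. It therefore changes $\widetilde O(\epsilon^{-2})$ times and can be recomputed in time $O(\log N)$.

A leaf of the game involves one strategy coordinate of each player, so it is affected by $\widetilde O(k\epsilon^{-2})$ changes. Each change modifies one entry in each other player's utility vector. These modifications are computed in time $O(k)$ from prefix and suffix products.

A modified entry, or a modified policy, changes $O(\log N)$ values $V_g$. We store each $S_g$ as a linear function of time since its last change, and keep the ends of the current rounds in a heap. The total time is $\widetilde O(k^2N/\epsilon^2)$.

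The output is the list of policy changes at each gate. To sample from it, look up the policies at a uniform time and compute their flows. ∎

## 5 Conclusion

We showed that explicitly given two-player zero-sum games with perfect recall can be solved within the variance-reduced runtime bound for matrix games, up to logarithms. The adaptive sampling rates are what make this possible. A row is processed in proportion to the relative growth of its terms, and the total relative growth is logarithmic.

Some questions remain. Our method is sequential, and we have analyzed it only in exact arithmetic. For general-sum games, we do not know whether nearly linear time is compatible with a $1/\epsilon$ dependence. It would also be interesting to extend Theorem 2 to extensive-form correlated equilibria.

## Appendix A: Implementation of Algorithm 1

**Motion between events.** We maintain $Bb$ explicitly. For each $i$, we store a time $t_i$ and the values of $v_i$ and $Z_i$ at that time. Let $\mu_i=\alpha(Bb)_i/W_i$. Until the next event at $i$ or change of $\mu_i$,
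$$
v_i(t)=v_i(t_i)e^{\mu_i(t-t_i)},\qquad Z_i(t)=Z_i(t_i)+v_i(t_i)\frac{e^{\mu_i(t-t_i)}-1}{\mu_i}.
$$
The last fraction is read as $t-t_i$ when $\mu_i=0$. Any coordinate can thus be evaluated in constant time. The first time at which $v_i$ reaches $b_i/4$, $\hat v_i/2$ or $2\hat v_i$, or $Z_i$ reaches $T$, also has a closed form. We keep these times in a heap.

**Random events.** For each column $j$, we store the nonzero weights $|B_{ij}|/W_i$ in a binary tree of partial sums, with total $\omega_j$. One more such tree stores the weights $\hat v_j\omega_j$. The total rate of random events is $(K+R)\sum_j\hat v_j\omega_j$, and it is constant between events.

After every event, we draw an exponential waiting time with this rate and compare it with the first time in the heap. If the random event comes first, we draw $j$ from the top tree and then $i$ from the tree of column $j$. With probability $K/(K+R)$ we perform the sample $(i,j)$, and otherwise we refresh $i$. This reproduces the rates of Algorithm 1 exactly.

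**Costs.** A sample or rounding changes one heap key and at most one weight in the top tree, so it takes time $O(\log(2d))$.

A reset of $i$ evaluates $Z_j$ for each $j$ with $B_{ij}\ne0$. By skew-symmetry, these are also the only coordinates at which $Bb$ changes. For each such $j$, we bring the stored values up to the current time and update $(Bb)_j$, the heap key of $j$, one weight in the tree of column $j$, and one weight in the top tree. We also update the heap key and top-tree weight of $i$. A refresh or drop therefore takes time $O((1+\operatorname{nnz}(B_{i:}))\log(2d))$. Initialization takes time $O(M)$.
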